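\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath, amssymb, amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cl}{{\sf cl}}
\newcommand{\rk}{{\sf r}}
\newcommand{\bH}{{\bf H}}
\newcommand{\bM}{{\bf M}}
\newcommand{\bN}{{\bf N}}

\title{A Single Tie Makes Olaosebikan--Manlove Strong Stability\\
Exponentially Hard under Matroid Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study many-to-one matchings with ties and a matroid constraint.
Kamiyama proved that the existence of a strongly stable matching can be decided in polynomial time in this model.
His definition differs in one respect from that of Olaosebikan and Manlove for student-project allocation, where a doctor who can simply move to an equally good position does not block.
We prove that his theorem does not extend to the matroid version of their definition.
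Deciding existence then takes $2^{\Omega(m)}$ oracle queries on instances with $m$ edges, even if only one pair of edges is tied.
With one tied pair, the problem is NP-complete for graphic and for transversal matroids.
For laminar matroids, we give an algorithm running in time $3^k m^{O(1)}$, where $k$ is the number of edges that are tied with another edge for both sides.
The problem is NP-complete already for student-project allocation, and the exponential dependence on $k$ is necessary under the Exponential Time Hypothesis.
\end{abstract}

\section{Introduction}

In the stable matching problem of Gale and Shapley~\cite{GS62}, doctors are assigned to hospitals, and both sides have preferences.
When ties are allowed, a matching is called strongly stable if no pair can deviate so that one member gains and the other does not lose~\cite{I94}.
Such a matching need not exist, so the basic problem is to decide whether it does.
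Kamiyama~\cite{K22} solved this problem in polynomial time when the hospital side is constrained by an arbitrary matroid, given by an independence oracle.

His starting point was the work of Olaosebikan and Manlove~\cite{OM20} on student-project allocation, in which hospitals (projects) are grouped into regions (lecturers).
He pointed out that the two papers define blocking pairs slightly differently~\cite[Appendix~A]{K22}.
Suppose that a doctor is indifferent between her position and another one, that the hospital side is also indifferent between the two, and that she can move without displacing anyone.
In \cite{K22}, the second position may block, because it is evaluated as an addition to the current matching.
In \cite{OM20}, it does not block.
The latter convention is natural, since the move itself benefits nobody, and it makes sense for every matroid.
We call the resulting notion \emph{OM-stability}.
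We ask whether the theorem of \cite{K22} extends to it.

{\bf Our contribution.}
Call two edges \emph{twins} if they belong to the same doctor and are tied both for her and for the hospital side.
Without twins, the two definitions coincide, and the algorithm of \cite{K22} applies.
We prove that tractability is lost in the first case where they differ.
Let $m$ be the number of edges, and let $k$ be the number of edges that have a twin.
\begin{itemize}
\item
Deciding whether an OM-stable matching exists takes $2^{\Omega(m)}$ independence or rank queries, even if there is one pair of twins and no other tie (Theorem~\ref{thm:oracle}).
The bound is unconditional and holds for randomized algorithms.
It is tight up to the constant in the exponent, since $2^m$ queries determine the matroid.
\item
Under the same restriction, the problem is NP-complete for graphic matroids of planar graphs and for transversal matroids (Theorem~\ref{thm:explicit}).
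\item
For laminar matroids given by their capacities, the problem can be solved in time $3^k m^{O(1)}$, with any number of other ties (Theorem~\ref{thm:laminar}).
To prove this, we strengthen the theorem of \cite{K22}: the strongly stable matching can be required to be independent in a second, more restrictive matroid (Theorem~\ref{thm:second}).
\item
The problem is NP-complete for student-project allocation with one region, a strict ranking of the doctors, lists of length at most two, and hospital capacities at most three.
Under the Exponential Time Hypothesis, the factor $3^k$ cannot be replaced by $2^{o(k)}$ (Theorem~\ref{thm:spa}).
\end{itemize}
The last result conflicts with \cite[Theorem~1]{OM20}, which states that existence in student-project allocation can be decided in $O(m^2)$ time.
For the definition of \cite{OM20}, as described in \cite[Appendix~A]{K22}, that statement cannot hold unless ${\rm P}={\rm NP}$.
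The theorem of \cite{K22} is not affected.
Our results show that its change of definition is essential.

{\bf Related work.}
Polynomial-time algorithms for strong stability were given by Irving~\cite{I94} for one-to-one matchings, and in \cite{IMS03,KMMP07} for hospitals with capacities.
Fleiner~\cite{F03} proved that stable matchings exist under matroid constraints when preferences are strict.
Kamiyama~\cite{K26} recently extended \cite{K22} to matroids on both sides and to a common generalization of strong stability and super-stability.
That paper keeps the blocking convention of \cite{K22}.
The closest earlier hardness result that we know of is due to Kamiyama~\cite{K24}, who proved NP-hardness for a variant of strong stability in which certain hospitals cannot block while they are unmatched.

Hiding one exceptional set in a matroid is a classical way to prove oracle lower bounds; see Jensen and Korte~\cite{JK82}, and B\'erczi and Schwarcz~\cite{BS21} for a more recent application.
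The matroids behind Theorem~\ref{thm:oracle} are extensions of spikes, which Seymour~\cite{S81} used for this purpose.
The algorithm in Section~\ref{sec:laminar} takes its auxiliary matroid and its two kinds of rejection from \cite{K22}.

\section{Preliminaries}

We write $[n]$ for $\{1,\dots,n\}$, and $X+u$ and $X-u$ for $X\cup\{u\}$ and $X\setminus\{u\}$.
A \emph{weak order} $\succsim$ is a complete and transitive relation.
Its strict and symmetric parts are $\succ$ and $\sim$.
Distinct elements $e,f$ with $e\sim f$ are \emph{tied}.

\subsection{Basics of matroids}

We follow the terminology of \cite{O11}.
The rank function and the closure operator of a matroid $\bM$ are denoted by $\rk_{\bM}$ and $\cl_{\bM}$.
If $I$ is independent and $e\in\cl_{\bM}(I)\setminus I$, then $I+e$ contains a unique circuit ${\sf C}_{\bM}(e,I)$.
For $J\subseteq I$, we have $e\in\cl_{\bM}(J)$ if and only if ${\sf C}_{\bM}(e,I)-e\subseteq J$.

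In a \emph{graphic} matroid, the independent sets are the forests of a given multigraph.
In a \emph{transversal} matroid, each element has a given set of eligible slots, and a set is independent if its elements can take distinct eligible slots.
A \emph{laminar} matroid is given by a family $\mathcal{P}$ of sets, any two of which are nested or disjoint, and by non-negative integer capacities $c(P)$.
A set $I$ is independent if $|I\cap P|\le c(P)$ for all $P\in\mathcal{P}$.

\begin{lemma}[{See \cite[Section~1.5]{O11}}] \label{lem:relax}
If $X$ is both a circuit and a hyperplane of a matroid $\bM$, then the bases of $\bM$ together with $X$ are the bases of a matroid.
\end{lemma}

This operation is called \emph{relaxing} $X$.
It changes the rank of $X$ only, because the proper subsets of $X$ were already independent and its proper supersets were already spanning.

\begin{lemma}[Rado~\cite{R42}] \label{lem:rado}
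Let $A_1,\dots,A_n$ be disjoint subsets of the ground set of $\bM$.
There is an independent set consisting of one element of each $A_i$ if and only if $\rk_{\bM}(\bigcup_{i\in J}A_i)\ge|J|$ for all $J\subseteq[n]$.
\end{lemma}

Matroid intersection finds such a set, or shows that none exists, in polynomial time~\cite{C86}.

\subsection{Problem formulation}

We use the model of \cite{K22}.
An instance has a simple bipartite graph between a set $D$ of doctors and a set $H$ of hospitals.
Its edge set is $E$, and $m:=|E|$.
For $F\subseteq E$, $d\in D$, and $Z\subseteq D$, let $F(d)$ and $F(Z)$ be the sets of edges of $F$ incident to $d$ and to $Z$.
Each doctor $d$ has a weak order $\succsim_d$ on $E(d)\cup\{\emptyset\}$ in which $\emptyset$ is strictly worst.
The hospital side has a loopless matroid $\bH=(E,\mathcal{F})$ and a weak order $\succsim_H$ on $E$.

A \emph{matching} is a set $\mu\in\mathcal{F}$ with $|\mu(d)|\le1$ for every doctor $d$.
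We identify a non-empty $\mu(d)$ with its element.
An edge $e\in E(d)$ is \emph{desired at $\mu$} if $e\succsim_d\mu(d)$, and \emph{strictly desired at $\mu$} if $e\succ_d\mu(d)$.
A desired edge $e\notin\mu$ \emph{blocks} $\mu$ in each of the following cases.
\begin{itemize}
\item[\bf (B1)]
$\mu+e\in\mathcal{F}$.
\item[\bf (B2)]
$\mu+e\notin\mathcal{F}$, and there is an edge $f\in{\sf C}_{\bH}(e,\mu)-e$ such that either $e\succ_H f$, or $e\sim_H f$ and $e$ is strictly desired.
\end{itemize}
A matching is \emph{strongly stable} if no edge blocks it.
This is the definition of \cite{K22}.

Distinct edges $e,f\in E(d)$ are \emph{twins} if $e\sim_d f$ and $e\sim_H f$.
An edge $e\in E(d)$ is a \emph{transfer for $\mu$} if it is a twin of $\mu(d)$ and $\mu-\mu(d)+e\in\mathcal{F}$.
A matching is \emph{OM-stable} if every edge that blocks it is a transfer.
In Section~\ref{sec:spa}, we check that this gives the definition of \cite{OM20} for student-project allocation.

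Let $T_1,\dots,T_\ell$ be the equivalence classes of $\sim_H$, from best to worst.
Define $Q_i:=T_1\cup\dots\cup T_i$ and $Q_0:=\emptyset$.

\begin{lemma} \label{lem:closure}
Let $e\in T_i$ be desired at a matching $\mu$.
If $e$ is strictly desired, then $e$ does not block $\mu$ if and only if $e\in\cl_{\bH}(\mu\cap Q_{i-1})$.
Otherwise, $e$ does not block $\mu$ if and only if $e\in\cl_{\bH}(\mu\cap Q_i)$.
\end{lemma}
\begin{proof}
This is clear for $e\in\mu$.
For $e\notin\mu$, (B1) fails exactly when $e\in\cl_{\bH}(\mu)$.
In that case, (B2) fails exactly when ${\sf C}_{\bH}(e,\mu)-e$ lies in $Q_{i-1}$ or in $Q_i$, respectively.
\end{proof}

\section{Lower Bounds for a Single Tie} \label{sec:lower}

An instance is called a \emph{one-tie instance} if it has the following properties.
\begin{itemize}
\item[\bf (O1)]
One doctor $d_0$ has a pair of twins. No other pair of edges is tied in any preference.
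\item[\bf (O2)]
Every doctor has at most two edges.
\item[\bf (O3)]
$\bH$ is a direct sum of matroids, and only $d_0$ has two edges in the same summand.
\end{itemize}
Each summand can thus be viewed as a region that ranks its applicants strictly.

\begin{theorem} \label{thm:oracle}
Consider a randomized algorithm that accesses $\bH$ through independence and rank queries, and decides whether a one-tie instance has an OM-stable matching with error probability at most $1/3$.
For every integer $t\ge1$, there is a one-tie instance with $8t+3$ edges on which its expected number of queries is at least $2^t/3$.
\end{theorem}

\begin{theorem} \label{thm:explicit}
Deciding whether a one-tie instance has an OM-stable matching is NP-complete when $\bH$ is the graphic matroid of a given planar multigraph.
It is also NP-complete when $\bH$ is a transversal matroid given by its slots.
\end{theorem}

Both proofs use the same construction.
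The doctors with strict preferences create many candidate matchings, and a candidate is OM-stable exactly when $d_0$ can move to her other edge.

\subsection{Construction} \label{sec:construction}

Let $\bM$ be a matroid on $\{x,y\}\cup\{p_j,q_j\mid j\in[n]\}$.
Define $X_0:=\{x\}$ and $X_j:=X_{j-1}\cup\{p_j,q_j\}$.
We assume the following.
\begin{itemize}
\item[\bf (L1)]
$\{x,y\}$ is independent.
\item[\bf (L2)]
For every $j\in[n]$, we have $\rk_{\bM}(X_j)=j+1$ and $p_j,q_j\notin\cl_{\bM}(X_{j-1})$.
\end{itemize}
A \emph{selection} is a set $S$ consisting of one element of each pair $\{p_j,q_j\}$.
By (L2) and induction, $(S\cap X_j)+x$ is a base of $\bM|X_j$ for every $j$.
Let $\pi$ be a permutation of $[n]$.
A selection $S$ is \emph{consistent} if $p_j\in S$ implies $p_{\pi(j)}\in S$.
Equivalently, on each cycle of $\pi$, it takes only $p$'s or only $q$'s.

We build an instance from $\bM$ and $\pi$.
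First, we add to $\bM$ an element $w$ parallel to $x$.
Then $\bH$ is the direct sum of this matroid and rank-one uniform matroids on new pairs $\{a_j,b_j\}$ for $j\in[n]$.
The hospital side has the order
\[
x\sim y\succ w\succ p_1\succ q_1\succ\dots\succ p_n\succ q_n\succ a_1\succ b_1\succ\dots\succ a_n\succ b_n.
\]
The doctors, their edges, and their preferences are
\[
d_0\colon x\sim y,\qquad d_1\colon w,\qquad s_j\colon q_j\succ a_j,\qquad s'_j\colon b_j\succ p_{\pi(j)}\qquad(j\in[n]).
\]
Each edge has its own hospital.
This is a one-tie instance with $4n+3$ edges.

\begin{lemma} \label{lem:construction}
The instance has an OM-stable matching if and only if there is a consistent selection $S$ such that $S+y$ is independent in $\bM$.
\end{lemma}
\begin{proof}
We use Lemma~\ref{lem:closure} throughout.
Only $x$ and $y$ can be transfers, and closures in $\bH$ can be computed separately in each summand.

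Let $\sigma$ be OM-stable.
The doctor $d_0$ is matched, since otherwise $x$ blocks and is not a transfer.
Suppose that $\sigma(d_0)=y$.
By (L1), neither $x$ nor $w$ lies in $\cl_{\bH}(\{y\})$.
Hence $x$ blocks, and $w$ would block if it were not in $\sigma$.
So $w\in\sigma$.
But then $\sigma-y+x$ contains the circuit $\{x,w\}$, and $x$ is not a transfer.
This contradiction shows that $\sigma(d_0)=x$, and thus $w,y\notin\sigma$.
By (L1), $y$ blocks, so it is a transfer.
Therefore $S+y$ is independent, where $S:=(\sigma\cap X_n)-x$.

We show by induction on $j$ that $S$ contains exactly one of $p_j,q_j$.
The edge $q_j$ is a first choice, so it is desired and lies in $\cl_{\bM}(\sigma\cap X_j)$.
Since $q_j\notin\cl_{\bM}(X_{j-1})$, the set $S$ meets $\{p_j,q_j\}$.
It cannot contain both, because $|\sigma\cap X_{j-1}|=j$ and $\rk_{\bM}(X_j)=j+1$.

To prove consistency, note that no edge $a_j$ or $p_j$ is spanned by the edges of $\sigma$ that the hospital side strictly prefers to it.
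Hence such an edge belongs to $\sigma$ whenever it is desired.
If $p_j\in S$, then $q_j\notin\sigma$, so $a_j$ is desired and $a_j\in\sigma$.
Then $b_j\notin\sigma$, so $p_{\pi(j)}$ is desired and $p_{\pi(j)}\in S$.

Conversely, let $S$ be a consistent selection such that $S+y$ is independent.
Define
\[
\sigma:=(S+x)\cup\{a_j\mid p_j\in S\}\cup\{b_j\mid q_j\in S\}.
\]
This set is independent in $\bH$.
By consistency, it contains exactly one edge of every doctor except $d_1$, who is unmatched.
The desired edges outside $\sigma$ are $y$, $w$, and the edges $q_j,b_j$ with $p_j\in S$.
The edge $y$ is a transfer.
The edges $w$, $q_j$, and $b_j$ are spanned by $\{x\}$, $(S\cap X_j)+x$, and $\{a_j\}$, respectively.
In each case, the spanning set consists of strictly better edges of $\sigma$.
So these edges do not block, and $\sigma$ is OM-stable.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle}}

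Let $n:=2t$, and let $\pi$ exchange $2i-1$ and $2i$ for every $i\in[t]$.
There are $2^t$ consistent selections.
Let $\mathbf{e}_0,\dots,\mathbf{e}_n$ be the standard basis of $\mathbb{Q}^{n+1}$, and let $\bM_0$ be the matroid of the vectors
\[
x=\mathbf{e}_0,\qquad p_j=\mathbf{e}_j,\qquad q_j=\mathbf{e}_j+(-1)^j\mathbf{e}_0,\qquad y=\mathbf{e}_1+\dots+\mathbf{e}_n.
\]
It satisfies (L1) and (L2).

\begin{lemma} \label{lem:hyperplane}
For every consistent selection $S$, the set $S+y$ is a circuit and a hyperplane of $\bM_0$.
\end{lemma}
\begin{proof}
Since $q_{2i-1}+q_{2i}=p_{2i-1}+p_{2i}$, the vectors of $S$ sum to $y$.
They are linearly independent, so $S+y$ is a circuit of rank $n$.
Its span does not contain $x$, because $S+x$ is a base.
Every other element outside $S+y$ differs from a vector of $S$ by $\pm x$, so it is not in the span either.
\end{proof}

For each consistent selection $S$, let $\bM_S$ be obtained from $\bM_0$ by relaxing $S+y$.
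Only the rank of $S+y$ changes, so $\bM_S$ also satisfies (L1) and (L2).
Let $\bH_0$ and $\bH_S$ be the matroids that Section~\ref{sec:construction} builds from $\bM_0$ and $\bM_S$.
All these instances have the same graph, with $8t+3$ edges, and the same preferences.
By Lemmas~\ref{lem:construction} and~\ref{lem:hyperplane}, the instance with $\bH_0$ has no OM-stable matching, while every instance with $\bH_S$ has one.

Say that a query $F\subseteq E$ \emph{hits} $S$ if $F\cap(X_n\cup\{y,w\})=S+y$.
A query hits at most one selection.
If it does not hit $S$, then it has the same rank in $\bH_0$ and $\bH_S$.

Run the algorithm on $\bH_0$ and on $\bH_S$ with the same random bits.
The two runs are identical unless the run on $\bH_0$ hits $S$.
Their probabilities of answering yes differ by at least $1/3$.
Thus the run on $\bH_0$ hits $S$ with probability at least $1/3$.
Summing over all consistent selections, we see that its expected number of queries is at least $2^t/3$.
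\qed

\subsection{Proof of Theorem~\ref{thm:explicit}}

OM-stability of a given matching can be checked in polynomial time, so both problems are in NP.
We reduce from satisfiability, using the usual branching program that evaluates a formula in conjunctive normal form.

Let $\varphi$ be such a formula, with non-empty clauses and $n\ge1$ occurrences of literals.
List the occurrences clause by clause, and name them $v_n,v_{n-1},\dots,v_1$ in this order.
These are the vertices of a multigraph, together with two further vertices $v_0$ and $\bot$.
Two edges leave each $v_j$ with $j\in[n]$.
\begin{itemize}
\item
The \emph{success edge} goes to the first occurrence of the next clause, or to $v_0$ if $v_j$ is in the last clause.
\item
The \emph{failure edge} goes to the next occurrence of the same clause, or to $\bot$ if there is none.
\end{itemize}
If the literal at $v_j$ is positive, then $p_j$ is its success edge and $q_j$ is its failure edge.
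If it is negative, then the names are exchanged.
Let $x$ join $v_0$ and $\bot$, and let $y$ join $v_n$ and $\bot$.
Choose $\pi$ so that the occurrences of each variable form one cycle.

Consistent selections correspond to truth assignments, where choosing $p_j$ means that the variable at $v_j$ is true.
Given such a selection $S$, start at $v_n$ and repeatedly follow the selected edge that leaves the current vertex.
Indices decrease along this path, so it ends at $v_0$ or $\bot$.
It ends at $v_0$ exactly when the assignment satisfies $\varphi$.
By Lemma~\ref{lem:construction}, it now suffices to give a matroid $\bM$ satisfying (L1) and (L2) in which $S+y$ is independent exactly when this path ends at $v_0$.

{\bf Graphic matroids.}
Let $\bM$ be the graphic matroid of the multigraph.
Condition (L1) is clear.
The set $X_j$ forms a connected graph on $\{\bot,v_0,\dots,v_j\}$, which gives (L2).
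The selection $S$ is a spanning forest with two components, one containing $v_0$ and the other containing $\bot$.
Hence $S+y$ is a forest exactly when $v_n$ is in the component of $v_0$.

For planarity, place $v_n,\dots,v_0$ on a line and $\bot$ below it.
Draw the success edges above the line.
Those of one clause share an end vertex, and those of different clauses span intervals with disjoint interiors.
Every other edge runs along the line or down to $\bot$.
The matroid $\bH$ is obtained by adding $w$ parallel to $x$, and a separate pair of parallel edges $a_j,b_j$ for each $j$.
This preserves planarity.

{\bf Transversal matroids.}
Take $v_0,\dots,v_n$ as slots, and make each edge eligible for its end vertices other than $\bot$.
Again, (L1) is clear.
The elements of $X_j$ are eligible only for $v_0,\dots,v_j$, and both $p_j$ and $q_j$ are eligible for $v_j$.
This gives (L2).

In an assignment of $S+y$ to slots, $y$ must take $v_n$.
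Each successive edge of the path is then forced to take the vertex that it enters.
This is possible only if the path ends at $v_0$.
In that case, every other edge of $S$ can take the vertex that it leaves, so $S+y$ is independent.
The matroid $\bH$ is transversal as well: make $w$ eligible only for $v_0$, and give each pair $\{a_j,b_j\}$ one new slot.
\qed

\section{Algorithm for Laminar Matroids} \label{sec:laminar}

In this section, we show that a bounded number of twins is harmless for laminar matroids.

\begin{theorem} \label{thm:laminar}
Suppose that $\bH$ is given by a laminar family with capacities, and that $k$ edges have a twin.
In time $3^k m^{O(1)}$, we can find an OM-stable matching or decide that none exists.
\end{theorem}

We derive it from the following result on strong stability, which holds for arbitrary matroids.
The case $\bH'=\bH$ gives the theorem of \cite{K22}.

\begin{theorem} \label{thm:second}
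Suppose that we are given an instance and a second matroid $\bH'=(E,\mathcal{F}')$, possibly with loops, such that $\mathcal{F}'\subseteq\mathcal{F}$.
Let $\Sigma$ be the set of matchings that belong to $\mathcal{F}'$ and are strongly stable with respect to $\bH$.
With independence oracles for both matroids, we can in polynomial time either decide that $\Sigma=\emptyset$, or find $\mu\in\Sigma$ such that $\mu(d)\succsim_d\sigma(d)$ for all $\sigma\in\Sigma$ and $d\in D$.
\end{theorem}

\subsection{Description of the algorithm}

We write $\rk'$ and $\cl'$ for the rank and the closure in $\bH'$.
Blocking always refers to $\bH$.
For $K\subseteq E$, let $\bN_K$ be the direct sum of the matroids $(\bH'|(K\cap Q_i))/(K\cap Q_{i-1})$ over $i\in[\ell]$.
This is $\bH'\langle K\rangle$ in the notation of \cite{K22}.
Its rank function is
\begin{equation} \label{eq:rank}
\rk_{\bN_K}(A)=\sum_{i=1}^{\ell}\Big(\rk'\big((A\cap T_i)\cup(K\cap Q_{i-1})\big)-\rk'(K\cap Q_{i-1})\Big).
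\end{equation}
In particular, $\bN_K$ has rank $\rk'(K)$.
By submodularity, its independent sets belong to $\mathcal{F}'$.
Every base $B$ of $\bN_K$ satisfies $|B\cap Q_i|=\rk'(K\cap Q_i)$, and hence $K\cap Q_i\subseteq\cl'(B\cap Q_i)$, for all $i$.

A set $Z$ of doctors is \emph{$K$-matchable} if some independent set of $\bN_K$ consists of one edge of $K(d)$ for each $d\in Z$.
The algorithm maintains a set $R$ of rejected edges, which is initially empty.
\begin{description}
\item[Step~1.]
Let $K$ consist of all the best edges of each doctor in $E\setminus R$.
Let $D_K$ be the set of doctors $d$ with $K(d)\neq\emptyset$.
\item[Step~2.]
If $D_K$ is not $K$-matchable, then find an inclusion-wise minimal set $Z\subseteq D_K$ that is not $K$-matchable, add $K(Z)$ to $R$, and return to Step~1.
\item[Step~3.]
Find an independent set $\mu$ of $\bN_K$ with one edge for each doctor in $D_K$.
If no edge blocks $\mu$, then output $\mu$ and stop.
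\item[Step~4.]
Choose an edge $e$ that blocks $\mu$.
If $\mu+e\in\mathcal{F}$, then report that $\Sigma=\emptyset$ and stop.
\item[Step~5.]
Choose a $\succsim_H$-worst edge $f$ of ${\sf C}_{\bH}(e,\mu)-e$, and let $d_f$ be its doctor.
Add $K(d_f)$ to $R$, and return to Step~1.
\end{description}
The edge $f$ exists because $\bH$ is loopless.
The set $Z$ can be found by trying to remove the doctors one at a time, with one matroid intersection computation for each.
The set $R$ grows in every iteration but the last, so the algorithm runs in polynomial time.

\subsection{Correctness}

Let $\sigma\in\Sigma$.
Since $\mathcal{F}'\subseteq\mathcal{F}$, every $I\in\mathcal{F}'$ satisfies $\cl_{\bH}(I)\subseteq\cl'(I)$.
Thus Lemma~\ref{lem:closure} gives the following property, both for $\cl=\cl_{\bH}$ and for $\cl=\cl'$.
\begin{itemize}
\item[\bf (C)]
An edge of $Q_i$ that is desired at $\sigma$ lies in $\cl(\sigma\cap Q_i)$.
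If it is strictly desired, then it lies in $\cl(\sigma\cap Q_{i-1})$.
\end{itemize}

We prove that the algorithm maintains the following invariant: every edge of $R$ is strictly desired at every matching in $\Sigma$.
Assume that it holds at the start of an iteration, and fix $\sigma\in\Sigma$.
Then $\sigma\cap R=\emptyset$.
Hence $\sigma$ matches only doctors in $D_K$, and all edges of $K$ are desired at $\sigma$.
Define
\[
J:=\{d\in D_K\mid\sigma(d)\in K\}.
\]
For $d\in D_K\setminus J$, all edges of $K(d)$ are strictly desired at $\sigma$.
It therefore suffices to show that the doctors whose edges are rejected lie outside $J$.

\begin{lemma} \label{lem:step2}
In Step~2, we have $Z\cap J=\emptyset$.
\end{lemma}
\begin{proof}
All proper subsets of $Z$ are $K$-matchable, so Lemma~\ref{lem:rado} gives $\rk_{\bN_K}(K(Z))<|Z|$.
Suppose that $Z\cap J\neq\emptyset$, and define $A:=K(Z\setminus J)$.
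Then $\rk_{\bN_K}(A)\ge|Z\setminus J|$.
By (C),
\[
(A\cap T_i)\cup(K\cap Q_{i-1})\subseteq\cl'(\sigma\cap Q_{i-1})\qquad(i\in[\ell]).
\]
Since $\sigma\in\mathcal{F}'$, adding $\sigma(Z\cap J)\cap T_i$ to the right-hand side raises its rank by $|\sigma(Z\cap J)\cap T_i|$.
By submodularity, the same holds for the left-hand side.
Now \eqref{eq:rank} gives
\[
\rk_{\bN_K}(K(Z))\ge\rk_{\bN_K}(A\cup\sigma(Z\cap J))=\rk_{\bN_K}(A)+|Z\cap J|\ge|Z|,
\]
a contradiction.
\end{proof}

Now suppose that the iteration reaches Step~3.
Then $\mu$ is a matching in $\mathcal{F}'$, and
\begin{equation} \label{eq:dominate}
|\sigma|\le|\mu|,\qquad\mu(d)\succsim_d\sigma(d)\quad(d\in D).
\end{equation}

\begin{lemma} \label{lem:exchange}
The set $\tau:=\mu(J)\cup\sigma(D\setminus J)$ belongs to $\Sigma$.
The same edges are desired at $\tau$ and at $\sigma$, and the same edges are strictly desired.
\end{lemma}
\begin{proof}
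Every doctor is indifferent between $\tau$ and $\sigma$, so it suffices to prove the first statement.
By (C), we have $\rk'(K)\le|\sigma|\le|\mu|$.
Thus $\mu$ is a base of $\bN_K$.
For every $i\in[\ell]$, it follows that
\begin{equation} \label{eq:span}
\sigma(J)\cap T_i\subseteq\cl'(\mu\cap Q_i)\subseteq\cl'\big((\sigma\cap Q_{i-1})\cup(\mu(J)\cap T_i)\big).
\end{equation}
The second inclusion holds by (C), since the edges of $\mu$ are desired at $\sigma$ and those outside $\mu(J)$ are strictly desired.

As $\sigma\in\mathcal{F}'$, \eqref{eq:span} implies $|\sigma(J)\cap T_i|\le|\mu(J)\cap T_i|$.
Both sides sum to $|J|$ over $i$, so equality holds for every $i$.
Hence $|\tau\cap Q_i|=|\sigma\cap Q_i|$.
Moreover, \eqref{eq:span} and induction on $i$ give $\sigma\cap Q_i\subseteq\cl'(\tau\cap Q_i)$.
Thus $\rk'(\tau)\ge|\sigma|=|\tau|$, and $\tau\in\mathcal{F}'\subseteq\mathcal{F}$.

We now pass to $\bH$.
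All edges of $\tau$ are desired at $\sigma$, so $\tau\cap Q_i\subseteq\cl_{\bH}(\sigma\cap Q_i)$ by (C).
The sets $\tau\cap Q_i$ and $\sigma\cap Q_i$ are independent in $\bH$ and have equal size.
They therefore have the same closure in $\bH$.
By Lemma~\ref{lem:closure}, $\tau$ is strongly stable.
\end{proof}

\begin{lemma} \label{lem:step5}
In Step~5, we have $d_f\notin J$.
\end{lemma}
\begin{proof}
Suppose that $d_f\in J$, so that $f\in\tau$.
Let $C:={\sf C}_{\bH}(e,\mu)$, and let $T_i$ be the class of $f$.
We apply (C) to $\tau$ to show that $C-f\subseteq\cl_{\bH}(\tau-f)$.

Let $g\in C\setminus\{e,f\}$.
Then $g\in Q_i$ by the choice of $f$.
If the doctor of $g$ is in $J$, then $g\in\tau-f$.
Otherwise, $g$ is strictly desired at $\tau$, and so $g\in\cl_{\bH}(\tau\cap Q_{i-1})$.

By (B2) and the choice of $f$, either $e\in Q_{i-1}$ and $e$ is desired at $\mu$, or $e\in T_i$ and $e$ is strictly desired at $\mu$.
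By \eqref{eq:dominate}, the same holds at $\tau$.
In both cases, $e\in\cl_{\bH}(\tau\cap Q_{i-1})$.

Since $f\notin Q_{i-1}$, we obtain $f\in\cl_{\bH}(C-f)\subseteq\cl_{\bH}(\tau-f)$.
This contradicts $\tau\in\mathcal{F}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
Lemmas~\ref{lem:step2} and~\ref{lem:step5} establish the invariant.
A matching output in Step~3 belongs to $\Sigma$, and it has the required property by \eqref{eq:dominate}.
Suppose that the algorithm stops in Step~4 and that some $\sigma\in\Sigma$ exists.
By \eqref{eq:dominate}, all edges of $\mu+e$ are desired at $\sigma$, so $\mu+e\subseteq\cl_{\bH}(\sigma)$.
Since $\mu+e\in\mathcal{F}$, this gives $|\sigma|>|\mu|$, contrary to \eqref{eq:dominate}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:laminar}}

Let $\bH$ be given by $\mathcal{P}$ and $c$.
A \emph{guess} is a set $\Gamma$ of ordered pairs $(x,y)$ of twins such that all pairs of the same doctor have the same first component.
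It is determined by its set of first components and its set of second components.
These sets are disjoint, so there are at most $3^k$ guesses.

For each guess $\Gamma$, form a reduced instance by deleting all second components.
Define a matroid $\bH'$ on the remaining edges by two changes to $\bH$.
\begin{enumerate}
\item[(i)]
Replace $c(P)$ by $c(P)-1$ if some $(x,y)\in\Gamma$ has $y\in P$ and $x\notin P$.
Here $c(P)\ge1$, since $y$ is not a loop.
\item[(ii)]
For each first component $x$, turn all other remaining edges of its doctor into loops.
\end{enumerate}
The result is a laminar matroid whose independent sets belong to $\mathcal{F}$.
Apply Theorem~\ref{thm:second} to the reduced instance and $\bH'$.
If it returns a matching that is OM-stable in the original instance, then output this matching.
If no guess succeeds, then report that there is no OM-stable matching.

It remains to show that some guess succeeds when an OM-stable matching $\sigma$ exists.
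Let $\Gamma$ consist of all pairs $(\sigma(d),y)$ such that $y\in E(d)$ is a transfer for $\sigma$.
Then $\sigma$ is a strongly stable matching of the reduced instance.
It respects (ii).
It also respects (i), because $\sigma-x+y\in\mathcal{F}$ for every $(x,y)\in\Gamma$.
Hence Theorem~\ref{thm:second} returns a matching $\mu$ with $\mu(d)\succsim_d\sigma(d)$ for all $d$.

Let $(x,y)\in\Gamma$, and let $d$ be its doctor.
Then $\mu(d)\neq\emptyset$, so $\mu(d)=x$ by (ii).
By (i), we have $\mu-x+y\in\mathcal{F}$.
Thus every deleted edge is a transfer for $\mu$.
No other edge blocks $\mu$, so $\mu$ is OM-stable.
\qed

\section{The Student-Project Allocation Problem with Ties} \label{sec:spa}

We use the formulation in \cite[Appendix~A]{K22}.
The hospitals are partitioned into regions.
Hospitals and regions have capacities, which define a laminar matroid $\bH$.
Each region has a weak order on its applicants.
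The order $\succsim_H$ compares two edges of one region by their doctors, and edges of different regions by a fixed strict order of the regions.

As explained in that appendix, the definition of \cite{OM20} differs from strong stability in one case.
An edge $e=(d,h)$ with $e\sim_d\mu(d)$ is not counted as blocking if $h$ is not full and $\mu(d)$ lies in the region of $h$.
These edges are exactly the transfers.
Indeed, $e\sim_H\mu(d)$ holds if and only if the two edges lie in the same region.
In that case, replacing $\mu(d)$ by $e$ preserves the load of the region, so it is feasible if and only if $h$ is not full.

\begin{theorem} \label{thm:spa}
Deciding whether an instance of student-project allocation has an OM-stable matching is NP-complete.
This holds even if there is one region, it ranks the doctors strictly, every doctor has at most two edges, and every hospital has capacity at most three.
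Under the Exponential Time Hypothesis, this case cannot be solved in time $2^{o(m)}$, and hence not in time $2^{o(k)}m^{O(1)}$.
\end{theorem}
\begin{proof}
Membership in NP is clear.
We reduce from satisfiability of formulas in which each clause has between one and three literals and each literal occurs at most twice.
A 3-SAT formula is brought into this form by giving each occurrence its own variable and linking the copies of a variable by a cycle of implications~\cite{T84}.
This increases the length by a constant factor.
Under the Exponential Time Hypothesis, 3-SAT formulas of length $L$ cannot be decided in time $2^{o(L)}$~\cite{IPZ01}.
Thus a reduction of linear size proves all the claims.

Let $n_\lambda$ be the number of occurrences of a literal $\lambda$.
For each literal $\lambda$, create a hospital $h_\lambda$ of capacity $n_\lambda+1$.
For each clause $C$, create a hospital $h_C$ of capacity $|C|$ and a hospital $h'_C$ of capacity one.
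There are four kinds of doctors.
\begin{itemize}
\item
For each clause $C$, a \emph{guard} has the list $h_C\sim h'_C$.
\item
For each variable $\xi$, a \emph{variable doctor} has the list $h_\xi\sim h_{\neg\xi}$.
\item
For each occurrence of $\lambda$ in $C$, an \emph{occurrence doctor} has the list $h_\lambda\sim h_C$.
\item
For each $\lambda$, there are $n_\lambda$ \emph{fillers} who list only $h_\lambda$.
For each $C$, one filler lists only $h'_C$.
\end{itemize}
The single region ranks the four kinds in this order, with any strict order within each kind.
Its capacity exceeds the number of doctors.
A matching is therefore OM-stable if and only if no edge $(d,h)$ outside it satisfies one of the following conditions.
\begin{enumerate}
\item[(a)]
$d$ is unmatched, and $h$ is not full or holds a doctor ranked below $d$.
\item[(b)]
$d$ is matched, and $h$ is full and holds a doctor ranked below $d$.
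\end{enumerate}

Suppose that we have a satisfying assignment.
Assign each guard to its hospital $h'_C$.
If $\lambda$ is true, then fill $h_\lambda$ with its variable doctor and its occurrence doctors.
If $\lambda$ is false, then assign its fillers to $h_\lambda$ and its occurrence doctors to their clause hospitals.
No hospital $h_C$ is full, because every clause has a true literal.
No hospital of a false literal is full either.
Hence every non-filler is matched, and the other hospital on her list is not full.
Each unmatched filler lists a hospital that is full of non-fillers.
So neither (a) nor (b) occurs.

Conversely, let $\mu$ be OM-stable.
At each hospital $h_\lambda$ or $h'_C$, the number of non-filler applicants equals the capacity.
If one of them is absent, then the hospital is not full or holds a filler.
Every non-filler lists such a hospital, so all non-fillers are matched by (a).

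Consider a clause $C$.
If its guard were not at $h'_C$, then the filler would be there by (a), and the guard would satisfy (b).
So the guard is at $h'_C$.
Then $h_C$ is not full, again by (b).
Hence some occurrence doctor of $C$ is at her literal hospital $h_\lambda$.

This hospital is full, since otherwise one of its $n_\lambda$ fillers is unmatched and satisfies (a).
If its variable doctor were elsewhere, then $h_\lambda$ would hold a filler, and the variable doctor would satisfy (b).
So the variable doctor is at $h_\lambda$.
Declare a literal true when its hospital holds the variable doctor.
This is a truth assignment, and it satisfies every clause.
\end{proof}

\section{Conclusion}

The polynomial-time solvability of strong stability under matroid constraints depends on allowing transfers to block.
If they are exempt, then one tied pair of edges forces exponentially many queries for general matroids, and it makes the problem NP-complete for graphic and transversal matroids.
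For laminar matroids, the problem is fixed-parameter tractable in the number of edges with a twin.
We do not know whether it is also fixed-parameter tractable in the number of doctors with twins, when their ties may be long.

\end{document}
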